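# PAGERANK WITHOUT A CURATOR: THE $n^{2/3}$ DEGREE THRESHOLD FOR ONE-ROUND ROW-LEVEL PRIVACY

Claude

*Autonomous unpublished manuscript*

## Abstract

Row-level differential privacy protects all outgoing links of a node. Each node already holds its own row, so it could privatize that row itself and send one message. We ask when such messages suffice to estimate the PageRank mass of a set of nodes. For directed graphs with out-degrees at least $m$ and PageRank scores $O(1/n)$, we prove that the threshold is $m=n^{2/3}\varepsilon^{-4/3}$, up to a polylogarithmic factor. Below it, every one-round protocol has constant error. Above it, $O(\log^2 n)$ bits per node give vanishing error, with no generative model or spectral gap assumption. The decoder that attains the threshold takes exponential time, and a polynomial-time variant works above $n^{3/4}\log n/\varepsilon$. The obstruction is the absence of interaction: $O(\log n)$ rounds achieve error $O(1/(\varepsilon\sqrt n))$ already at polylogarithmic degree, for fixed $\varepsilon$.

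## 1 Introduction

PageRank scores a node by the stationary probability of a random walk with restarts. Anonymous (2027) studies its release under row-level differential privacy (DP), in which neighboring graphs differ in the outgoing links of one node. The mechanisms there use a degree floor $m$ and a mass cap $\kappa$. They have no regularization bias when all out-degrees are at least $m$ and all scores are at most $\kappa$. They also require a trusted curator who sees the whole graph.

**Privatizing each row at its owner.** In this model the protected unit is exactly what one node knows, so a curator is not obviously needed. One baseline in that paper, Edge Flipping, can be run by the nodes alone. In the reported experiments it is about as accurate as the uniform vector. Is this a defect of entrywise flipping, or of every scheme in which each node speaks once?

We show that no such scheme estimates the full vector consistently when $m\le n/\log n$. The question is more delicate for the mass $\pi(S)=\sum_{j\in S}\pi_j$ of a set, which is the share of the ranking held by a group. This is one number, and a curator can release it with error $O(1/(n\varepsilon))$.

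**Where the exponent comes from.** Suppose the walk passes through several hidden bipartitions, and let $q\asymp m/n$. A node must compose its message before anyone knows which bipartition matters. Learning a bipartition from in-neighbors whose own sides are unknown then yields about $nq^2$ bits in total. Relating it to the next bipartition costs another factor $q$. This suggests the condition $nq^3\gg1$. We prove that it is necessary and, up to logarithms, sufficient for every graph in the class.

### 1.1 Our Contributions

Put $\Lambda=m^3\varepsilon^4/n^2$.

First, we give a one-round protocol for $\pi(S)$ with error $O((\log^{16}n/\Lambda)^{1/12})$. The transition matrix $P$ can have order $n/m$ large singular values, and our single-scale spectral decoder needs $m\gg n^{3/4}$. To reach $n^{2/3}$, we estimate $P^\top P$ on nested random sets, each time up to an error of low rank, and telescope the estimates.

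Second, we prove that every one-round protocol has error $\Omega(\min\{1,\Lambda^{-1/2}\})$ when $m\le n/\log n$. The bound allows public coins, unbounded messages, approximate DP and advance knowledge of $S$. The two results match in the polynomial dependence of the threshold on both $n$ and $\varepsilon$.

Lastly, we show that interaction removes the threshold. At $m=n^{2/3}$ and $\varepsilon=1$, one round gives error $\Omega(1)$, while $O(\log n)$ rounds give $O(n^{-1/2})$.

### 1.2 Related works

Epasto et al. (2022) and Wei et al. (2024) study personalized PageRank under edge-level DP. Anonymous (2027) gives row-level minimax rates for a curator on dense graphs. Those lower bounds cannot detect our threshold, since a curator estimates $\pi(S)$ accurately at every degree on the class considered here.

Local privacy for a whole adjacency list appears in Qin et al. (2017). Under the weaker edge-level local model, Betzer et al. (2024) and Hu et al. (2026) count walks over several rounds. Eden et al. (2023) and Chen & Peng (2026) study the role of interaction in subgraph counting. Raskhodnikova et al. (2026) develop local node privacy for undirected graphs, where the parties' inputs overlap. Interaction is also known to help for tabular data (Kasiviswanathan et al., 2011; Joseph et al., 2019). We know of no earlier degree threshold for one-round locally private PageRank. The target $\pi(S)$ is the quantity studied in PageRank fairness (Tsioutsiouliklis et al., 2021).

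Several tools are borrowed. Our vector randomizer is a one-bit form of that of Duchi et al. (2018), and the matrix estimator follows the minimum-distance principle of Yatracos (1985). Nested sampling and telescoping resemble repeated halving (Cohen et al., 2015) and multilevel Monte Carlo (Giles, 2008). The lower bound uses strong data processing to test the sign of a correlation, as in Hadar et al. (2019). The interactive protocol adapts the clipped noisy iteration of Betzer et al. (2024) and serves only as a comparison.

## 2 Problem Setup

**PageRank.** Let $A\in\{0,1\}^{n\times n}$ have out-degrees $d_i$. Put $P_{ij}=A_{ij}/d_i$, with uniform rows at dangling nodes. For $\mu=\mathbf 1/n$, PageRank solves $\pi=(1-\beta)\mu+\beta P^\top\pi$. Fix $\beta\in(0,1)$ and $c\ge4$. We measure accuracy on

$$\mathcal G_m=\{A:\ \min_i d_i\ge m,\ \ \|\pi\|_\infty\le c/n\}.$$

This is the zero-bias class of Anonymous (2027, Theorem 1) with $\kappa=c/n$. For suitable $c$, it contains that paper's dense class. The $\ell_1$ sensitivity $2\beta\kappa/(1-\beta)$ proved there, with Laplace noise, gives the curator's error $O(1/(n\varepsilon))$.

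Throughout, $0<\varepsilon\le1$ and $K=n/m$. Constants depend only on $\beta$ and $c$, and $n$ exceeds such a constant.

**One-round protocols.** Given public coins, each node $i$ independently sends a message $Z_i$ whose law depends only on $A_{i,*}$. For every value of the coins, all rows $a,a'$ and all events $E$, we require

$$\Pr(Z_i\in E\mid a)\le e^\varepsilon\Pr(Z_i\in E\mid a')+\delta .$$

The transcript is then row-level DP on all graphs. An analyst computes an estimate $\hat\theta$ from it. The minimax risk is

$$\mathcal R(n,m,\varepsilon,\delta)=\max_{S\subseteq[n]}\ \inf_{\text{protocols}}\ \sup_{A\in\mathcal G_m}\mathbb E|\hat\theta-\pi(S)|.$$

**Basic bounds.** Let $A\in\mathcal G_m$ and $\mu_k=(P^\top)^k\mu$. We have $\pi_j\ge\beta\sum_i\pi_iP_{ij}$, $\pi_i\ge(1-\beta)/n$ and $\pi\ge(1-\beta)\beta^k\mu_k$. Hence

$$P_{ij}\le\frac1m,\qquad \sum_iP_{ij}\le B:=\frac{c}{\beta(1-\beta)},\qquad \|\beta^k\mu_k\|_2^2\le\frac{c\beta^k}{(1-\beta)n}.\tag{1}$$

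The vector $v=(1-\beta)(I-\beta P)^{-1}\mathbf 1_S$ lies in $[0,1]^n$ and satisfies $\langle\mu,v\rangle=\pi(S)$. Set $T=\lceil\log n/\log(1/\beta)\rceil$. Suppose $h^0=0$ and $h^t=(1-\beta)\mathbf 1_S+\beta Ph^{t-1}+f^t$. Unrolling $h^t-v=\beta P(h^{t-1}-v)+f^t$ gives

$$\Big|\langle\mu,h^T\rangle-\pi(S)-\sum_{k=0}^{T-1}\beta^k\langle\mu_k,f^{T-k}\rangle\Big|\le\frac1n.\tag{2}$$

## 3 Private PageRank: One Round

The analyst will simulate the iteration in (2). Each private multiplication by $P$ adds noise of variance about $K/\varepsilon^2$ per coordinate, so repeated multiplication fails. Between multiplications, we recover the part of the iterate that $P$ acts on. This uses the Gram matrix $P^\top P$, which is a sum of terms known to individual nodes.

### 3.1 A mechanism based on nested samples

**One-bit reports.** To *report* $x\in\mathbb R^d$ with radius $R$ and budget $\varepsilon_0\le1$, a node first projects $x$ onto the Euclidean ball of radius $R$. Let $\alpha=\tanh(\varepsilon_0/2)$. Given a fresh public $G\sim\mathcal N(0,I_d)$, the node sends $b\in\{\pm1\}$ with mean $\alpha(\|x\|_2/R)\operatorname{sign}\langle G,x\rangle$. This is $\varepsilon_0$-DP, since $(1+\alpha)/(1-\alpha)=e^{\varepsilon_0}$.

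The analyst decodes $\tilde x=RbG/(\alpha\,\mathbb E|G_1|)$. If $\|x\|_2\le R$, then for every fixed $u$,

$$\mathbb E\tilde x=x,\qquad \|\langle u,\tilde x-x\rangle\|_{\psi_2}\le CR\|u\|_2/\varepsilon_0.\tag{3}$$

Here $\psi_2$ is the sub-Gaussian norm. The identity follows from rotational invariance, and the bound from $|\langle u,\tilde x\rangle|\le CR|\langle u,G\rangle|/\varepsilon_0$. Matrices are reported as vectors.

**Sampled matrices.** For $L\subseteq[n]$ of size $r$, write $|x|_L^2=r^{-1}\sum_{j\in L}x_j^2$, and let $x_L$ be the restriction of $x$. Define

$$P_L=\frac nrP_{*,L},\qquad M_L=\frac nr(P^\top P)_{L,L}=\sum_i\frac nrP_{i,L}^\top P_{i,L}.$$

Obtain $Q_L$ from $P_L$ by dividing each row by the larger of its sum and $1$.

Call $L$ *balanced* if every row sum of $P_L$ is at most $2$. In that case (1) shows that each summand of $M_L$ has Frobenius norm at most $2/m$. It also shows that $M_L$ belongs to

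$$\mathcal K_L=\{U=U^\top\in\mathbb R^{L\times L}:\ 0\le U_{jl}\le BK/r,\ \ \text{all row sums}\le2B\}.$$

Members of $\mathcal K_L$ have operator norm at most $2B$.

In a *Gram report* for $L$, each node reports its summand with radius $2/m$. The decoded sum is $\tilde M_L$. Let $\operatorname{rank}_a(X)$ count the singular values of $X$ that exceed $a$.

**Lemma 1 (Estimation up to low rank).** *Let $A\in\mathcal G_m$, let $L$ be balanced of size $r$, and let $0<\eta\le1$. From $\tilde M_L$ and public parameters one can compute $U\in\mathcal K_L$ such that, with probability at least $1-n^{-5}$,*

$$\operatorname{rank}_{5\eta}(U-M_L)\le\zeta r,\qquad \zeta:=\frac{C_0\,n\log^2n}{m^2\varepsilon_0^2\eta^4},\tag{4}$$

*where $C_0\ge1$ is a constant.*

The fraction $\zeta$ of wrong directions does not depend on $r$. On a sample of size below $1/\zeta$, no direction is wrong. Large samples are still needed to average the noise in the iterate. We connect the two by halving.

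Set

$$\varepsilon_0=\frac{\varepsilon}{T(\lceil\log_2n\rceil+1)},\qquad \eta=\Big(\frac{\log^{10}n}{\Lambda}\Big)^{1/6},\qquad r_*=\frac{30K\log n}{\eta^2}.$$

If $\eta>1$, the protocol simply outputs $1/2$, so assume $\eta\le1$. Let $r_0=n$ and $r_\ell=\lceil r_{\ell-1}/2\rceil$. Let $H$ be the first index with $r_H\le2r_*$.

**Algorithm 1: One-round PageRank mass**

*The nodes send $T$ independent blocks simultaneously. In each block:*

1. Public coins give $[n]=L_0\supset L_1\supset\dots\supset L_H=J$, where $L_\ell$ is a uniform $r_\ell$-subset of $L_{\ell-1}$.
2. The nodes send Gram reports for $L_1,\dots,L_H$.
3. Node $i$ reports row $i$ of $Q_J$ with radius $\sqrt{K/r_H}$. The decoded rows form $\tilde Q$.

*The analyst sets $y^0=0$. For $t=1,\dots,T$, using block $t$ and $y=y^{t-1}$:*

4. Set $U_0=0$, and compute $U_\ell\in\mathcal K_{L_\ell}$ by Lemma 1 for $\ell\ge1$.
5. Put $\Delta_\ell=U_\ell-\frac{r_{\ell-1}}{r_\ell}(U_{\ell-1})_{L_\ell,L_\ell}$. Obtain $\Delta_\ell^\sharp$ by zeroing its eigenvalues of magnitude at most $15\eta$.
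6. Set $z_0=0$ and $z_\ell=(z_{\ell-1})_{L_\ell}+\Delta_\ell^\sharp\,y_{L_\ell}$.
7. Choose $w\in[0,1]^J$ minimizing $|U_Hw-z_H|_J$.
8. Set $y^t=(1-\beta)\mathbf 1_S+\beta\tilde Qw$.

*Output $\hat\theta=\langle\mu,y^T\rangle$.*

No message depends on $S$ or on any other message.

### 3.2 Utility analysis

Consecutive matrices $U_\ell$ estimate the same object, so $\Delta_\ell^\sharp$ has rank $O(\zeta r_\ell)$. It therefore passes only an $O(\zeta)$ fraction of the noise in $y$. That noise has variance at most $\nu:=C_1K/\varepsilon_0^2$, for a constant $C_1$ given by (3). Up to logarithms and powers of $\eta$, the product $\nu\zeta$ is $1/\Lambda$.

**Lemma 2 (One multiplication).** *Let $A\in\mathcal G_m$ and fix $h\in[0,1]^n$. Let $y=h+\xi$, where $\xi$ is independent of the block and $\mathbb E\xi\xi^\top\preceq\nu I$. Then steps 4–7 produce $w$ with*

$$\mathbb E|Q_Jw-Ph|_{[n]}\le C\sqrt{\eta\log n}.$$

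**Theorem 1 (Privacy and utility).** *Algorithm 1 is a one-round $(\varepsilon,0)$-DP protocol with $O(\log^2n)$ bits per node. For every $A\in\mathcal G_m$ and $S\subseteq[n]$,*

$$\mathbb E|\hat\theta-\pi(S)|\le C\Big(\frac{n^2\log^{16}n}{m^3\varepsilon^4}\Big)^{1/12}.$$

### 3.3 Lower bounds and matching

**Theorem 2 (One-round lower bounds).** *Let $1\le m\le n/\log n$ and $0\le\delta\le n^{-2}$. For a constant $c_0>0$,*

$$\mathcal R(n,m,\varepsilon,\delta)\ge c_0\min\Big\{1,\frac{n}{m^{3/2}\varepsilon^2}\Big\}.$$

*Moreover, every one-round estimator $\hat\pi$ of the full vector satisfies*

$$\sup_{A\in\mathcal G_m}\mathbb E\frac{\|\hat\pi-\pi\|_2}{\|\pi\|_2}\ge\frac\beta{50}.$$

The hard graphs have five layers arranged in a cycle, three of them with hidden bipartitions. Theorems 1 and 2 immediately give the threshold.

**Corollary 1 (Degree threshold).** *Let $m\le n/\log n$, $\delta\le n^{-2}$ and $m_*=n^{2/3}\varepsilon^{-4/3}$. If $m=O(m_*)$, then $\mathcal R$ stays bounded away from zero. If $m/(m_*\log^{16/3}n)\to\infty$, then $\mathcal R\to0$. In particular, for fixed $\varepsilon$ and $m=\lceil n^a\rceil$ with $0<a<1$, one-round consistency is possible if and only if $a>2/3$.*

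### 3.4 A polynomial-time variant

Lemma 1 searches an exponentially large net. At higher degrees, one sample and a singular value decomposition can replace it.

**Proposition 1.** *There is a polynomial-time one-round $(\varepsilon,0)$-DP protocol with $O(\log n)$ bits per node such that, for every $A\in\mathcal G_m$ and $S$,*

$$\mathbb E|\hat\theta-\pi(S)|\le C\Big(\frac{n^{3/4}\log n}{m\varepsilon}\Big)^{1/2}.$$

## 4 Private PageRank: Several Rounds

If nodes can read earlier messages, each node can apply its own row to the current iterate before adding noise.

**Algorithm 2: Interactive PageRank mass**

1. Set $y^0=0$.
2. In round $t=1,\dots,T$, node $i$ draws Laplace noise $\xi_i^t$ of scale $6(T-t+1)^2/\varepsilon$ and publishes
$$y_i^t=(1-\beta)\mathbf 1_S(i)+\beta\operatorname{clip}_{[-1,2]}\big((Py^{t-1})_i\big)+\xi^t_i .$$
3. Output $\langle\mu,y^T\rangle$, clipped to $[0,1]$.

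**Proposition 2.** *The transcript of Algorithm 2 is row-level $(\varepsilon,0)$-DP. If $m\ge C\varepsilon^{-2}\log^5n$, its expected error is at most $C/(\varepsilon\sqrt n)$ for every $A\in\mathcal G_m$ and $S$.*

## 5 Conclusion and Discussion

On the zero-bias class of row-level private PageRank, one private message per node determines the mass of a set when out-degrees exceed $n^{2/3}\varepsilon^{-4/3}$ by a polylogarithmic factor. Below that degree, no choice of randomizers suffices.

We locate the threshold but not the exact risk above it, where our bounds scale as $\Lambda^{-1/2}$ and $\Lambda^{-1/12}$. We also do not know whether polynomial time is possible between $n^{2/3}$ and $n^{3/4}$. The thresholds for two rounds, and for graphs without the score cap, remain open.

## A Proofs

### A.1 Proof of Lemma 1

**A net.** We use the following sampling bound (Tropp, 2015, Corollary 6.2.1). Let $X$ be a random $r\times r$ matrix with $\|X\|_{\rm op}\le R$, and suppose $\mathbb EXX^\top$ and $\mathbb EX^\top X$ have operator norm at most $\sigma^2$. Then the average $\bar X$ of $s$ independent copies satisfies

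$$\mathbb E\|\bar X-\mathbb EX\|_{\rm op}\le\sqrt{2\sigma^2\log(2r)/s}+2R\log(2r)/(3s).$$

Given $U\in\mathcal K_L$, let $X=2Br\,e_je_l^\top$ with probability $U_{jl}/(2Br)$, and let $X=0$ with the remaining probability. Then $\mathbb EX=U$, and we may take $R=2Br$ and $\sigma^2=4B^2r$. For $s=\lceil Cr\log n/\eta^2\rceil$, some value of $\bar X$ is within $\eta/2$ of $U$.

There are at most $(r^2+1)^s$ possible averages. For each one that is within $\eta/2$ of a member of $\mathcal K_L$, choose such a member. This gives an operator-norm $\eta$-net $\mathcal N\subset\mathcal K_L$ with

$$\log|\mathcal N|\le Cr\log^2n/\eta^2.$$

**Tests.** For $U,U'\in\mathcal N$, put $k=\operatorname{rank}_{4\eta}(U-U')$. Form $D=D_{U,U'}$ from $U-U'$ by replacing each eigenvalue of magnitude above $4\eta$ by its sign, and all other eigenvalues by zero. Then $D$ has Frobenius norm $\sqrt k$ and nuclear norm $k$, and $D_{U',U}=-D$. If $k\ge1$,

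$$\langle D,U-U'\rangle>4\eta k.\tag{5}$$

By (3) and independence across nodes, $\langle D,\tilde M_L-M_L\rangle$ has sub-Gaussian norm at most $C\sqrt{nk}/(m\varepsilon_0)$. Take $C_0$ large and apply a union bound over $\mathcal N^2$. With probability at least $1-n^{-5}$, every pair satisfies

$$|\langle D,\tilde M_L-M_L\rangle|\le\eta\sqrt{k\zeta r}.\tag{6}$$

**Selection.** Call $U\in\mathcal N$ *admissible* if $|\langle D_{U,U'},\tilde M_L-U\rangle|\le2\eta k$ for every $U'\in\mathcal N$ with $k>\zeta r$. Output an admissible $U$, or $0$ if none exists.

Suppose (6) holds, and let $U^*\in\mathcal N$ be within $\eta$ of $M_L$. By (6) and the nuclear norm bound, $U^*$ is admissible. If the output $U$ had $k=\operatorname{rank}_{4\eta}(U-U^*)>\zeta r$, admissibility of both matrices would give $\langle D,U-U^*\rangle\le4\eta k$. This contradicts (5). Weyl's inequality

$$\operatorname{rank}_{a+b}(X+Y)\le\operatorname{rank}_a(X)+\operatorname{rank}_b(Y)\tag{7}$$

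now gives (4). ∎

### A.2 Proof of Lemma 2

**Parameters.** Since $\varepsilon_0\ge\varepsilon/(C\log^2n)$ and $\Lambda\eta^6=\log^{10}n$,

$$\nu\zeta\le C\eta^2,\qquad 2\zeta r_*\le\frac{C}{\log^3n}<1,\qquad \zeta n\ge\frac{K^2}{\eta^4}\ge1.\tag{8}$$

Thus $n>2r_*$, $1\le H\le\lceil\log_2n\rceil$, $r_H>r_*$ and $\zeta r_H<1$. Also $\eta\ge n^{-1/6}$, because $\Lambda\le n$.

**Sampling.** A convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). Hence, for a uniform $r'$-subset $L'$ of an $r$-set $L$,

$$\mathbb E\Big(\frac r{r'}\sum_{l\in L'}x_l-\sum_{l\in L}x_l\Big)^2\le\frac r{r'}\sum_{l\in L}x_l^2,\tag{9}$$

and Chernoff bounds apply. Each $L_\ell$ is marginally uniform. A row sum of $P_{L_\ell}$ has mean $1$ and terms in $[0,K/r_\ell]$. It therefore exceeds $2$ with probability at most $e^{-r_\ell/(3K)}\le n^{-10}$.

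Let $\mathcal E_\ell$ be the event that, at every level up to $\ell$, the sample is balanced and (4) holds. Level $0$ always qualifies, since $P^\top P$ is positive semidefinite with trace at most $K$, and $K/(5\eta)\le\zeta n$. Lemma 1 then gives $\Pr(\mathcal E_H)\ge1-n^{-4}$.

**The corrections have low rank.** Fix $\ell\ge1$. Write $L=L_{\ell-1}$, $L'=L_\ell$ and $\tau=r_{\ell-1}/r_\ell\le2$. Since $M_{L'}=\tau(M_L)_{L',L'}$,

$$\Delta_\ell=(U_\ell-M_{L'})-\tau(U_{\ell-1}-M_L)_{L',L'}.$$

Taking a submatrix cannot increase singular values. On $\mathcal E_\ell$, (7) therefore gives

$$\operatorname{rank}_{15\eta}(\Delta_\ell)\le\zeta r_\ell+\zeta r_{\ell-1}\le3\zeta r_\ell.$$

Since $\|\Delta_\ell\|_{\rm op}\le6B$, on this event

$$\|\Delta_\ell^\sharp\|_F^2\le108B^2\zeta r_\ell.\tag{10}$$

**Telescoping.** Put $e_\ell=z_\ell-U_\ell h_{L_\ell}$, so that $e_0=0$. Steps 5 and 6 give

$$e_\ell=(e_{\ell-1})_{L'}+\big[(U_{\ell-1}h_L)_{L'}-\tau(U_{\ell-1})_{L',L'}h_{L'}\big]+(\Delta^\sharp_\ell-\Delta_\ell)h_{L'}+\Delta_\ell^\sharp\xi_{L'}.$$

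Given $\xi$ and all earlier levels, $L'$ is uniform in $L$. We bound the four terms in $|\cdot|_{L'}$.

- The first has conditional mean square $|e_{\ell-1}|_L^2$.
- For the second, apply (9) to each row $j\in L$ of $U_{\ell-1}\in\mathcal K_L$. Each row has mean square error at most $4B^2K/r_{\ell-1}$. Bounding the sum over $j\in L'$ by the sum over $j\in L$ gives mean square at most $8B^2K/r_*\le B^2\eta^2$.
- The third is at most $15\eta$.
- For the fourth, condition on the block. On $\mathcal E_\ell$, its mean square is at most $\nu\|\Delta_\ell^\sharp\|_F^2/r_\ell\le C\eta^2$, by (8) and (10).

Let $a_\ell=(\mathbb E|e_\ell|^2_{L_\ell}\mathbf 1_{\mathcal E_\ell})^{1/2}$. The event $\mathcal E_{\ell-1}$ contains $\mathcal E_\ell$ and depends only on earlier levels. Minkowski's inequality gives $a_\ell\le a_{\ell-1}+C\eta$. Hence $a_H\le C\eta\log n$.

**The last level.** On $\mathcal E_H$ we have $\|U_H-M_J\|_{\rm op}\le5\eta$, because $\zeta r_H<1$. Put $d=w-h_J\in[-1,1]^J$. Since $h_J$ is feasible in step 7, $|U_Hd|_J\le2|e_H|_J$. Therefore

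$$|P_Jd|_{[n]}^2=\frac{d^\top M_Jd}{r_H}\le|M_Jd|_J\le2|e_H|_J+5\eta.\tag{11}$$

Now decompose

$$Q_Jw-Ph=(Q_J-P_J)w+P_Jd+(P_Jh_J-Ph).$$

Coordinate $i$ of the first term is at most $|(P_J\mathbf 1)_i-1|$ in magnitude, for every $w\in[0,1]^J$. By (9), the first and third terms thus have mean square at most $K/r_H\le\eta^2$. On $\mathcal E_H$, the middle term is controlled by (11) and the bound on $a_H$. Off $\mathcal E_H$, the left side has norm at most $1$, since $Q_Jw$ and $Ph$ lie in $[0,1]^n$. Adding these bounds proves the lemma. ∎

### A.3 Proof of Theorem 1

Each node sends at most $T(H+1)$ bits. Each bit is $\varepsilon_0$-DP on all inputs, because of the projection. Composition gives privacy. The error bound is trivial if $\eta>1$.

Otherwise, put $h^0=0$ and $h^t=(1-\beta)\mathbf 1_S+\beta Q_Jw\in[0,1]^n$, with $J$ and $w$ from block $t$. Then

$$y^t-h^t=\beta(\tilde Q-Q_J)w.$$

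Condition on the earlier blocks and on steps 1 and 2 of block $t$. This fixes $w$ and $h^t$. The rows of $Q_J$ have squared norm at most $K/r_H$, and $\|w\|_2^2\le r_H$. By (3), the coordinates of $y^t-h^t$ are independent and centered, with variance at most $\nu$. They are also independent of block $t+1$.

Lemma 2 thus applies to every block, with $h=\xi=0$ in the first. The errors $f^t=\beta(Q_Jw-Ph^{t-1})$ satisfy $\mathbb E|f^t|_{[n]}\le C\sqrt{\eta\log n}$. By (1),

$$|\beta^k\langle\mu_k,f\rangle|\le C\beta^{k/2}|f|_{[n]}.$$

Finally, $\mathbb E\langle\mu,y^T-h^T\rangle^2\le\nu/n\le\nu\zeta\le C\eta^2$. Equation (2) now bounds the expected error by $C\sqrt{\eta\log n}=C(\log^{16}n/\Lambda)^{1/12}$. ∎

### A.4 An information bound for one layer

We will lower bound a Bayes risk, so we may fix the public coins.

We first remove $\delta$. Let $p_a$ be a node's message density on row $a$, and $p_0$ its density on the empty row. Clip $p_a$ to $[e^{-\varepsilon}p_0,e^\varepsilon p_0]$. By DP this changes it by at most $2\delta$ in $L^1$. The new mass lies in $[e^{-\varepsilon},e^\varepsilon]$ and within $\delta$ of $1$. After normalization, the density $\varphi(z\mid a)$ relative to the law $\Gamma$ of $p_0$ lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Thus

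$$\varphi\ge e^{-2},\qquad|\varphi-1|\le7\varepsilon.\tag{12}$$

Doing this at every node changes the transcript by at most $2n\delta\le2/n$ in total variation.

**Lemma 3.** *Let $q\le1/2$ and $|\lambda|\le1/2$, and let $u$ be uniform on $\{\pm1\}^N$. Given signs $x\in\{\pm1\}^N$ and $u$, draw independent entries $A_{ij}\sim\mathrm{Bernoulli}(q(1+\lambda x_iu_j))$. Let $Z=(Z_i)_{i\le N}$ be obtained from the rows by independent randomizers satisfying (12).*

*(a) If $x=\mathbf 1$, then $I(u;Z)\le CN\varepsilon^2q$.*

*(b) If $x$ is uniform and independent of $u$, then $I(u;Z)\le CN\varepsilon^2q^2$.*

*(c) Let $x$ be uniform. Suppose $(W,x)$ is independent of $u$, and $W$ is independent of $Z$ given $(x,u)$. Then $I(W;Z\mid u)\le C\varepsilon^2\lambda^2q\,I(W;x)$.*

*Proof.* Fix a node $i$. Expand $a\mapsto\varphi(z\mid a)$ in the basis $\prod_{j\in F}(a_j-q)/\sqrt{q(1-q)}$, $F\subseteq[N]$, which is orthonormal for independent $\mathrm{Bernoulli}(q)$ entries. By (12), the coefficients satisfy $\sum_{F\ne\emptyset}\hat\varphi_z(F)^2\le49\varepsilon^2$.

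Put $\omega=\lambda\sqrt{q/(1-q)}$, so that $\omega^2\le2\lambda^2q\le1$. Given $x_i$ and $u$, the density of $Z_i$ is

$$\sum_F\hat\varphi_z(F)(\omega x_i)^{|F|}\prod_{j\in F}u_j=p_u^+(z)+x_ip_u^-(z),$$

where $p^+$ and $p^-$ collect the terms with $|F|$ even and odd. By (12) and Parseval's identity in $u$,

$$p_u^+\ge e^{-2},\qquad\mathbb E_u\,p_u^-(z)^2\le49\varepsilon^2\omega^2,\qquad\operatorname{Var}_up_u^+(z)\le49\varepsilon^2\omega^4.\tag{13}$$

In (a) and (b), the messages are independent given $u$, so $I(u;Z)\le\sum_iI(u;Z_i)$. The density of $Z_i$ given $u$ is $p^+_u+p_u^-$ in (a) and $p_u^+$ in (b). Bounding relative entropy by $\chi^2$ divergence and using (13) proves both parts.

For (c), fix $u$. Let $V\to x_i\to Z_i$ be a Markov chain, and put $b=\mathbb E[x_i\mid V]$. Given $V$, the density of $Z_i$ is $p_u^++bp_u^-$. Pinsker's inequality gives $\mathbb Eb^2\le2I(V;x_i)$. The $\chi^2$ bound then yields

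$$I(V;Z_i)\le\vartheta_i(u)\,I(V;x_i),\qquad\vartheta_i(u)=2\int\frac{(p_u^-)^2}{p_u^+}\,d\Gamma.$$

Still at fixed $u$, the chain rule and data processing give

$$I(W;Z)\le\sum_iI(W,Z_{<i};Z_i)\le\sum_iI(W,x_{<i};Z_i)\le\sum_i\vartheta_i(u)\,I(W,x_{<i};x_i).$$

The last information terms do not depend on $u$. They sum to $I(W;x)$ because the $x_i$ are independent. By (13), $\mathbb E_u\vartheta_i(u)\le C\varepsilon^2\lambda^2q$, and averaging over $u$ proves (c). ∎

### A.5 Proof of Theorem 2

We may assume $m\ge n^{2/3}$. For smaller $m$, the class $\mathcal G_m$ contains $\mathcal G_{\lceil n^{2/3}\rceil}$, on which the claimed bounds are already constants.

**The graphs.** Let $N=2\lfloor n/10\rfloor$ and $q=2m/N$. Take disjoint layers $V_0,\dots,V_4$ of size $N$, indexed modulo $5$. The remaining nodes, at most nine, link to all of $V_0$ and receive no links. Let $S$ be a fixed half of $V_4$.

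Give each layer node a sign $s_i$, and write $s^t$ for the signs of $V_t$. On $V_0$ all signs are $+1$. On $V_4$ they are $+1$ exactly on $S$. On $V_1,V_2,V_3$ they are independent and uniform. Draw each edge from $i\in V_t$ to $j\in V_{t+1}$ independently with probability $q(1+\lambda_ts_is_j)$, where

$$\lambda_0=\lambda_1=\lambda_3=\tfrac12,\qquad\lambda_4=0,\qquad\lambda_2=\pm\lambda,\qquad\lambda=c_1\min\{1,\Lambda^{-1/2}\}.$$

The sign of $\lambda_2$ is uniform and unknown. The constant $c_1\le1/2$ is chosen below.

**Their PageRank.** Fix $\lambda_2$. Define $\bar\pi_j=(1+b_ts_j)/(5N)$ on $V_t$, and $\bar\pi_j=0$ elsewhere, with

$$(b_0,\dots,b_4)=\big(0,\ \beta/2,\ \beta^2/4,\ \lambda_2\beta^3/4,\ \lambda_2\beta^4/8\big).$$

Put $\gamma=\sqrt{\log n/m}$. We claim that, with probability at least $1-1/n$,

$$A\in\mathcal G_m,\qquad\|\pi\|_\infty\le4/n,\qquad\|\pi-\bar\pi\|_1\le C\gamma.\tag{14}$$

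Given $s_i$, the degree of a layer node is a sum of independent Bernoulli variables with mean $2m$. For $j\in V_{t+1}$, condition on $s_j$. Then

$$Y_j=\sum_{i\in V_t}\frac{\bar\pi_iA_{ij}}{2m}$$

has independent terms in $[0,C/(nm)]$. Its mean is $(1+\lambda_ta_ts_j)/(5N)$, where $a_0=1$ and $a_t=b_t$ for $t\ge1$. By Chernoff and union bounds, with probability at least $1-1/n$ all these degrees and all $Y_j$ are within factors $1\pm C\gamma$ of their means. In particular, every degree is at least $m$.

Let $\Phi(x)=(1-\beta)\mu+\beta P^\top x$. Since $b_{t+1}=\beta\lambda_ta_t$, we get $\Phi(\bar\pi)_j=\bar\pi_j+O(\gamma/n)$ on the layers. The other nodes contribute $O(1/n)$ to the $\ell_1$ residual. As $\Phi$ is a $\beta$-contraction in $\ell_1$, it follows that $\|\pi-\bar\pi\|_1\le C\gamma$.

Next let $x=2\bar\pi$ on the layers and $x=1/n$ elsewhere. On the layers,

$$\Phi(x)_j=2\bar\pi_j-(1-\beta)/n+O(\gamma/n)\le x_j.$$

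Elsewhere, $\Phi(x)_j=(1-\beta)/n\le x_j$. Iterating the monotone map $\Phi$ gives $\pi\le x\le4/n$. This proves (14).

**The transcript hides the sign.** Use the modified randomizers of Appendix A.4. Let $Z^t$ be the messages of $V_t$, and put $W=(Z^0,Z^1)$. Since $Z^0$ is independent of $s^2$,

$$I(W;s^2)=I(Z^1;s^2)+I(Z^0;s^2\mid Z^1)\le I(Z^1;s^2)+I(Z^0;Z^1\mid s^2).$$

Lemma 3(b) bounds the first term by $CN\varepsilon^2q^2$. By Lemma 3(c) and (a), the second is at most $C\varepsilon^2q\,I(Z^0;s^1)\le CN\varepsilon^4q^2$.

Now apply Lemma 3(c) with $x=s^2$ and $u=s^3$. As $W$ is independent of $s^3$,

$$I(W;Z^2,s^3)=I(W;Z^2\mid s^3)\le C\lambda^2N\varepsilon^4q^3\le C\lambda^2\Lambda\le Cc_1^2.\tag{15}$$

The law of $W$ does not depend on $\lambda_2$. The law of $(Z^2,s^3)$ is the same for both signs of $\lambda_2$, because $s^2$ and $-s^2$ have the same law. So (15) bounds the relative entropy of both joint laws of $(W,Z^2,s^3)$ from *the same* product law. For small $c_1$, Pinsker's inequality puts them within $1/4$ of each other in total variation.

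All other messages are generated from $s^3$ and independent randomness, without reference to $\lambda_2$. The two transcript laws of the original protocol are therefore within $1/4+4/n$.

**Set mass.** We have $\bar\pi(S)=1/10\pm\lambda\beta^4/80$. Guess the sign of $\lambda_2$ by comparing $\hat\theta$ with $1/10$. With probability at least $3/8-3/n\ge1/3$, the guess is wrong and (14) holds. On this event,

$$|\hat\theta-\pi(S)|\ge\lambda\beta^4/80-C\gamma.$$

Since $m\le n/\log n$, we have $\Lambda^{-1/2}\ge\gamma\sqrt{\log n}$. Also $\gamma\to0$, so $\gamma=o(\lambda)$. The worst-case expected error on $\mathcal G_m$ is thus at least $\lambda\beta^4/480$.

**Full vector.** Return to the modified randomizers, and let $Z$ be the whole transcript. Given $s^2$, the messages other than $Z^0,Z^1$ are independent of $(s^1,Z^0,Z^1)$. Also $Z^0$ and $Z^1$ are independent given $(s^1,s^2)$. Lemma 3(a), and Lemma 3(c) with $W=x$, give

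$$\sum_{j\in V_1}I(s_j;Z)\le I(s^1;Z)\le I(s^1;Z^0)+I(s^1;Z^1\mid s^2)\le CNq=o(N).$$

By Pinsker's and Jensen's inequalities, any guess of $s^1$ has an expected fraction $1/2-o(1)$ of errors. This remains true for the original protocol, and when errors are counted only on the event (14).

Guess $s_j$ by comparing $\hat\pi_j$ with $1/(5N)$. Each error forces $|\hat\pi_j-\bar\pi_j|\ge\beta/(10N)$. Hence the expectation of $\|\hat\pi-\pi\|_1$ over the event (14) is at least $\beta/20-o(1)\ge\beta/25$. On that event $\|\pi\|_2\le2/\sqrt n$, so the relative $\ell_2$ error is at least half the $\ell_1$ error. ∎

### A.6 Proof of Proposition 1

In each block use one uniform set $J$ of size $r=\lceil\sqrt n\rceil$. The nodes send a Gram report for $J$ and report the rows of $Q_J$, with $\varepsilon_0=\varepsilon/(2T)$. Put $\eta=C_2n^{3/4}/(m\varepsilon_0)$ for a large constant $C_2$, and keep $\nu=C_1K/\varepsilon_0^2$. As before, output $1/2$ if $\eta>1$.

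Replace steps 4–6 by $z=\tilde M_J^\sharp y_J$, where $\tilde M_J^\sharp$ keeps the singular values of $\tilde M_J$ above $2\eta$. In step 7, minimize $|\tilde M_Jw-z|_J$ over $[0,1]^J$ to within $\eta$. This is a convex program. Privacy follows by composition.

If $\eta\le1$, then $K\le n^{1/4}$, so $J$ is balanced with probability at least $1-n^{-9}$. Apply (3) to rank-one tests from a $1/4$-net of the unit sphere. For balanced $J$, with probability at least $1-e^{-r}$,

$$\|\tilde M_J-M_J\|_{\rm op}\le C\sqrt{nr}/(m\varepsilon_0)\le\eta.$$

On this event, each retained singular value is at most twice the corresponding singular value of $M_J$. Hence $\|\tilde M_J^\sharp\|_F^2\le4\|M_J\|_F^2\le8B^2K$. For $y=h+\xi$ as in Lemma 2,

$$\mathbb E_\xi|z-\tilde M_Jh_J|_J^2\le8\eta^2+16B^2K\nu/r\le C\eta^2.$$

We also have $K/r\le\eta^2$ and $\nu/n\le C\eta^2$. The last-level argument of Appendix A.2, with $\tilde M_J$ in place of $U_H$, gives $\mathbb E|Q_Jw-Ph|_{[n]}\le C\sqrt\eta$. Appendix A.3 then bounds the final error by $C\sqrt\eta$. ∎

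### A.7 Proof of Proposition 2

Given the earlier messages, a node's message has sensitivity at most $3$. The total privacy cost is therefore at most $\sum_{k\ge1}\varepsilon/(2k^2)<\varepsilon$.

Consider the process with the same noise and no clipping. In it, $(Py^{t-1})_i$ is a number in $[0,1]$ plus

$$\sum_{s<t}\beta^{t-1-s}(P^{t-s}\xi^s)_i.$$

Every entry of $P^k$, for $k\ge1$, is at most $1/m$. The coefficients of the Laplace variables are thus at most $1/m$, and their squares sum to at most $C/m$. The scales are at most $6T^2/\varepsilon$. By Bernstein's inequality, the sum exceeds $1$ in magnitude with probability at most $2\exp(-m\varepsilon^2/(CT^4))\le n^{-4}$.

So the clipped and unclipped processes agree except with probability at most $n^{-2}$. For the unclipped process, (2) holds with $h^t=y^t$ and $f^t=\xi^t$. By (1), the noise term has variance at most

$$\frac C{n\varepsilon^2}\sum_{k\ge0}\beta^k(k+1)^4\le\frac{C}{n\varepsilon^2}.$$

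The final clipping cannot increase the error, and it bounds the error by $1$ on the exceptional event. ∎
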